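\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\LL}{{\cal L}}
\newcommand{\nxt}{\mathop{\rm next}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\qed{\mbox{}\hfill\rule{0.5em}{0.809em}\par\vskip 5mm}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\qed}

\begin{document}

\title{\Large\textbf{Losing Heaps in Continued Conjunctive Octal Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guignard and Sopena solved Node-Kayles on paths, the octal game {\bf 0.137}, under Conway's continued conjunctive compound. Its losing paths follow a geometric period, so only $O(\log N)$ of them have order at most $N$. We ask how much of this remains true for an arbitrary finite octal game in which heaps can be split. Under normal or mis\`ere play, every such game has $O(N^{1/2-\delta})$ losing heaps of size at most $N$, where $\delta>0$ depends on the game. Under normal play, we show that $1/2$ cannot be replaced by any smaller constant, and that the existence of a geometric period is undecidable.

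\medskip
\noindent{\bf AMS Mathematics Subject Classification 2020:} 91A46, 03D35.
\end{abstract}

\section{Introduction}

An {\em octal game} is an impartial game that two players play on heaps of tokens~\cite{WW,GUY-SMITH}. It is given by three sets $D_0$, $D_1$, $D_2$ of positive integers. A move on a heap removes $t\in D_i$ tokens and leaves the remaining tokens in exactly $i$ non-empty heaps. The game is {\em finite} if the three sets are finite, and we call it {\em breaking} if $D_2\neq\emptyset$. A player who cannot move loses under {\em normal play} and wins under {\em mis\`ere play}.

In a breaking game one heap soon becomes several, and a rule is needed for playing on several heaps. The usual rule is the {\em disjunctive compound}, where exactly one heap is played at each turn. Smith~\cite{SMITH} and Conway~\cite[Chapter~14]{ONAG} described other rules. In the {\em continued conjunctive compound}, which is our subject, a player must move on every heap on which a move is possible, and the game ends when no such heap remains. A heap is {\em losing} if the second player wins the game that starts from this single heap. We write $\LL$ for the set of sizes $n\ge1$ of losing heaps, and $\pi(N)=|\LL\cap[1,N]|$.

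Octal games have mostly been studied under the disjunctive rule, following the periodicity theorem of Guy and Smith~\cite{GUY-SMITH} and Guy's question of whether every finite octal game is ultimately periodic. The other rules have received less attention. Examples of conjunctive compounds are worked out in~\cite[Chapter~9]{WW}. Kane~\cite{KANE} showed how to solve games built with both the short and the long conjunctive rule, and Stewart~\cite{STEWART} conjectured periodicity for scoring versions of octal games under several rules.

The work closest to ours is that of Guignard and Sopena~\cite{GS}. They considered Conway's twelve compounds for Node-Kayles on paths, which is the octal game {\bf 0.137}: $D_0=\{1,2,3\}$, $D_1=\{2,3\}$, $D_2=\{3\}$. In eight of the ten solved versions, the losing set is ultimately periodic. The two exceptions are the continued conjunctive ones, for which
$$\LL=\{5\cdot2^i-6,\ 5\cdot 2^i-5:\ i\ge1\}\quad\mbox{and}\quad
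\LL=\{7\cdot2^i-6,\ 7\cdot 2^i-5:\ i\ge0\}$$
under normal and mis\`ere play, respectively. Let us call a set {\em geometric} if, up to finitely many elements, it is a finite union of sets $\{\alpha\rho^i+\beta:\ i\ge0\}$ with $\alpha>0$ and $\rho>1$. A geometric losing set has $\pi(N)=O(\log N)$.

In this paper, we ask whether this sparseness comes from Node-Kayles or from the compound rule. How many losing heaps can a finite breaking octal game have? To our knowledge, this question has not been considered before. We show that the critical exponent is $1/2$. Under both conventions, each such game satisfies $\pi(N)=O(N^{1/2-\delta})$ for some $\delta>0$ (Theorem~\ref{th:upper}). Under normal play, for every $\varepsilon>0$ some such game satisfies $\pi(N)\ge N^{1/2-\varepsilon}$ for infinitely many $N$ (Theorem~\ref{th:lower}). Again under normal play, no algorithm decides whether $\LL$ is geometric (Theorem~\ref{th:undecidable}).

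Our construction borrows two ideas. Fink~\cite{FINK} and Larsson and W\"astlund~\cite{LW} used game positions as {\sc nor} gates, in games on a fixed number of heaps. Je\.z and Okhotin~\cite{JO} stored several unknown sets of integers in a single one, using offsets whose sums do not collide.

Section~\ref{sec:suspense} recalls the suspense number. The results are proved in Section~\ref{sec:main}, starting with the upper bound, and Section~\ref{sec:discussion} lists some open questions.

\section{Suspense numbers}
\label{sec:suspense}

For a finite non-empty set $X$ of non-negative integers, let
$$\nxt(X)=\left\{\begin{array}{ll}
1+\max\{x\in X:\ x\mbox{ even}\} & \mbox{if $X$ has an even element,}\\
1+\min X & \mbox{otherwise.}
\end{array}\right.$$
We use the following results of Smith~\cite{SMITH}; see also~\cite[Chapter~14]{ONAG}.

\vskip 3mm
\noindent{\bf Normal play.}
The {\em suspense number} $S^+(G)$ is $0$ if $G$ has no option. Otherwise it is obtained by applying $\nxt$ to the suspense numbers of the options of $G$. The second player wins if and only if $S^+(G)$ is even. The suspense number of a continued conjunctive compound is the maximum of those of its components.

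\vskip 3mm
\noindent{\bf Mis\`ere play.}
The same statements hold for the mis\`ere suspense number $S^-(G)$, with ``odd'' in place of ``even'' throughout, including in the definition of $\nxt$.

\vskip 3mm
We call {\em value} the number $v=S^+$ under normal play and $v=S^-+1$ under mis\`ere play. In both cases, values are computed by $\nxt$, the value of a pair of heaps is the larger of their two values, and a heap is losing exactly when its value is even. We often identify an option with its value. Logarithms are in base~$2$.

\section{Continued conjunctive octal games}
\label{sec:main}

\subsection{Gaps between losing heaps}
\label{ss:upper}

In this subsection, we fix a finite breaking octal game and either convention. Implicit constants depend only on the game. Let $T=\max D_2$. We represent the heap of size $n$ by the {\em position} $x=n+T$ and write $v(x)$ for its value. The pair $(y,x-y)$ is then an option of $x$ whenever $T<y<x-T$. Moreover, there is a constant $x_*>2T+2$ such that, for $x\ge x_*$, every option of $x$ has a largest part, and this part lies in $[x/2,x)$.

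Given a position $q$, we define a {\em chain} $q=x_0>x_1>\dots>x_\ell$ as follows. As long as $x_i\ge x_*$, we choose an option of $x_i$ of value $v(x_i)-1$ and let $x_{i+1}$ be its largest part. Then
\begin{equation}
x_{i+1}\ge x_i/2\quad\mbox{and}\quad v(x_i)\le v(q)-i.
\label{eq:chain}
\end{equation}
In particular, $v(q)\ge\ell\ge\log q-O(1)$.

For even $k$, let $r_k$ be the least position of value at least $k$. Fix an even $k_*\ge2$ with $r_{k_*}\ge x_*$. For even $k\ge k_*$, all options of $r_k$ have value less than $k$, so $v(r_k)=k$.

\begin{lemma}
For every even $k\ge k_*$:\\
1. if $v(q)=k$ and $q+T<x\le q+r_k$, then $v(x)$ is odd and greater than $k$;\\
2. if $r_k\le y\le r_k+T$ and $v(y)\le k$, then $r_{k+2}>r_k+y$. In particular, $r_{k+2}>2r_k$.
\label{lem:records}
\end{lemma}

\begin{proof}
For the first point, the option $(q,x-q)$ has value $k$. For the second, let $x=r_{k+2}$. Since $v(x)=k+2$ is even, all options of $x$ have value at least $k+1$. If $x\le2r_k$, the option $(\lfloor x/2\rfloor,\lceil x/2\rceil)$ has value at most $k$. If $2r_k<x\le r_k+y$, so does the option $(y,x-y)$. Both cases are therefore impossible.
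\end{proof}

This already gives $r_{v(q)}=\Omega(\sqrt q)$ for losing $q$. For this bound to be nearly tight, both the chain and the sequence $(r_k)$ must have ratio close to $2$ at most scales. We show that they cannot both do so over a long range.

\begin{lemma}
Let $\delta=1/(600(T+7))$. Every sufficiently large losing position $q$ satisfies $r_{v(q)}\ge q^{1/2+\delta}$.
\label{lem:gain}
\end{lemma}

\begin{proof}
Let $K=v(q)$ and $\Lambda=\log q$, and suppose that $r_K<q^{1/2+\delta}$. By~(\ref{eq:chain}) and Lemma~\ref{lem:records},
$$\Lambda-O(1)\le\ell\le K\le2\log r_K+O(1)\le(1+2\delta)\Lambda+O(1).$$
Hence
\begin{equation}
\begin{split}
\sum_{i<\ell}\Big(1-\log\frac{x_i}{x_{i+1}}\Big)&\le2\delta\Lambda+O(1),\\
\sum_{k_*\le k<K,\ k\ {\rm even}}\Big(\log\frac{r_{k+2}}{r_k}-1\Big)&\le\delta\Lambda+O(1),
\end{split}
\label{eq:sums}
\end{equation}
and all terms of these sums are non-negative.

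Call the interval $[\log x_{i+1},\log x_i]$ {\em bad} if $x_i<1.9\,x_{i+1}$. For $k_*\le k<K$, call $[\log r_k,\log r_{k+2}]$ {\em bad} if $r_{k+2}>2.1\,r_k$. The term of~(\ref{eq:sums}) given by a bad interval is at least $1/16$, and at least $1/16$ of the length of the interval. So the reals $w$ for which $I=[w,w+T+6]$ meets a bad interval form a set of measure at most $48(T+7)\delta\Lambda+O(1)$. This is less than $\Lambda/12$ for large $q$. We can thus choose $w\in[\Lambda/4,\Lambda/3]$ such that $I$ meets no bad interval. Note that $I$ lies between $\log r_{k_*}$ and $\log r_K$.

If $\log x_i\in I$, then $i\ge2\Lambda/3-O(1)$, so $v(x_i)\le(1/3+2\delta)\Lambda+O(1)$. If $k\le K$ and $r_k\ge2^w$, the second sum in~(\ref{eq:sums}) gives $k\ge(1/2-2\delta)\Lambda-O(1)$. For large $q$, we therefore have
\begin{equation}
v(x_i)<k\quad\mbox{whenever $\log x_i\in I$ and $r_k\ge2^w$.}
\label{eq:low}
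\end{equation}

Consider the terms $x_i$ with $w+2\le\log x_i\le w+T+6$. They are consecutive in the chain, and there are at least $T+4$ of them. For each one, define $k=k(i)$ by $r_{k-2}<x_i-T\le r_k$, and let $d_i=x_i-r_k\le T$. The interval $[\log r_{k-2},\log r_k]$ meets $I$, so $r_{k-2}\ge r_k/2.1\ge2^w$. By~(\ref{eq:low}) and the first point of Lemma~\ref{lem:records}, applied to the position $r_{k-2}$,
\begin{equation}
x_i>2r_{k-2}\ge r_k/1.05.
\label{eq:near}
\end{equation}

Suppose that $x_{i-1}$ is also one of these terms. Then $x_{i-1}\ge1.9\,x_i>r_k+T$, so $k(i-1)\ge k+2$. Applying~(\ref{eq:near}) to $x_{i-1}$ gives $2x_i\ge x_{i-1}>2r_k$, that is, $d_i\ge1$. The second point of Lemma~\ref{lem:records} now applies with $y=x_i$, and
$$d_{i-1}\le x_{i-1}-r_{k+2}<2x_i-(r_k+x_i)=d_i.$$
We obtain $T+3$ distinct integers $d_i$ in $[1,T]$, a contradiction.
\end{proof}

We can now prove the following:

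\begin{theorem}
Consider a finite breaking octal game under the continued conjunctive compound, in normal or mis\`ere play. Let $T=\max D_2$ and $\delta=1/(600(T+7))$. If $n<n'$ belong to $\LL$ and $n$ is large enough, then $n'-n\le T$ or $n'-n>n^{1/2+\delta}$. Consequently,
$$\pi(N)=O(N^{1/2-\delta}).$$
\label{th:upper}
\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{lem:gain} and the first point of Lemma~\ref{lem:records}. For large $M$, it leaves at most $(T+1)(M^{1/2-\delta}+1)$ losing heaps in $[M,2M]$. We conclude by summing over the powers of two $M\le N$.
\end{proof}

\subsection{From networks to octal games}
\label{ss:networks}

In the rest of Section~\ref{sec:main}, we consider normal play. In Node-Kayles, each group of losing heaps sets a new record for the value, and the next group is about twice as far out. We shall build games in which a record near $a$ is followed by groups near $2a,3a,\dots,Ja$, and only the last of these sets a new record. For this to happen, each group must contain heaps of low value. We first describe such groups abstractly.

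A {\em network} is a finite linearly ordered set of {\em cells}, together with the following data.
\begin{itemize}
\item Each cell $x$ has at least one {\em rule}. A rule is either $x\to y$, with $y$ before $x$, or $x\to(y,y')$, with $y$ and $y'$ after $x$ (possibly $y=y'$).
\item Each cell is either a {\em control} cell or a {\em free} cell. One control cell $z$ and one free cell $H$ are distinguished. The last cell, denoted by $o$, is free.
\item There is a finite set of {\em marks} $(k,x)$, where $k\ge1$ and $x$ is a cell.
\end{itemize}

The {\em run} of the network consists of {\em stages} $k=0,1,2,\dots$ In stage $k$ we always write
$$h=2k,\qquad K=h+80.$$
Stage $k$ has {\em rows} $1,\dots,J_k$, and each cell $x$ has a value $x(j)$ in row $j$. Row~$1$ is called {\em main row} $k$. In main row $0$ all values are $1$, and main row $k+1$ is the last row of stage $k$. A row $j\ge2$ is the last of its stage if and only if $k=0$ or the number
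$$\omega_j=\max(z(1),H(j-1))$$
is even.

The values in a row $j\ge2$ are computed in the order of the cells. If the row is not the last one, every control cell has value $K+1$. In all other cases, $x(j)$ is obtained by applying $\nxt$ to the following {\em options}:
\begin{itemize}
\item $y(j)$, for each rule $x\to y$;
\item $\max(y(i),y'(j-i))$, for each rule $x\to(y,y')$ and each $i$ with $1\le i<j$;
\item $0$, if the row is the last one and $(k+1,x)$ is a mark.
\end{itemize}
The run is {\em admissible} if every stage is finite and satisfies two conditions:
\begin{itemize}
\item all values in row $1$, and the values of free cells in all rows $j<J_k$, are at most $K-1$;
\item $\omega_j=h-1$ for $2\le j<J_k$.
\end{itemize}

We now turn a network with an admissible run into an octal game. We put $86$ {\em auxiliary} cells before the cells of the network, in the order
$$s_1,\ s_2,\ t_0,\dots,t_{79},\ p,\ q_1,\ q_2,\ q_3.$$
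We add the rules $t_0\to(z,H)$, $t_i\to t_{i-1}$ for $i\ge 1$, $p\to t_{79}$, $q_i\to p$, and $x\to p$ for every control cell $x$.

The cells of the network, from last to first, receive the weights $g=1,4,16,\dots$ Let $\Gamma\ge200$ be an integer which is at least four times the largest of these weights, and set
$$g(p)=g(q_i)=\Gamma,\qquad g(t_i)=2\Gamma-1-i,\qquad g(s_i)=2\Gamma.$$
Let $f$ assign distinct powers of $4$ to the cells, with $s_2,s_1,q_3,q_2,q_1,p$ receiving $4,4^2,\dots,4^6$ in this order, and the other cells receiving larger powers. Let
$$L=16\max f,\qquad \psi(x)=Lg(x)+f(x),\qquad W=\psi(s_1).$$
The numbers $\psi(x)$ are even and decrease along the order of the cells, by at least $12$ at each step. Note that $W<2\psi(q_3)$.

Let $U$ be the set made of the number $1$, the numbers $\psi(x)-\psi(y)-\psi(y')$ for all rules $x\to(y,y')$, and the numbers $\beta-\psi(q_3)-\psi(o)$ for all integers $\beta$ with $W<\beta\le2\psi(p)$. The choice of weights gives $U\subseteq[1,W)$. Let $F$ be the set of differences $\psi(y)-\psi(x)$ such that $y$ is before $x$ and $x\to y$ is not a rule. We set
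$$D_1=[1,3W]\setminus F,\qquad D_2=\{2W-u:\ u\in U\}.$$

\begin{lemma}
These sets have the following properties.\\
1. For cells $x,y$, we have $\psi(y)-\psi(x)\in D_1$ if and only if $x\to y$ is a rule.\\
2. For cells $x,y,y'$, we have $\psi(x)-\psi(y)-\psi(y')\in U$ if and only if $x\to(y,y')$ or $x\to(y',y)$ is a rule.\\
3. Let $\beta\ge-2W$ be an integer which is not a value of $\psi$. If $\beta<W$, then $\psi(s_i)-\beta\in D_1$ for some $i$. If $\beta<\psi(q_3)$, then $\psi(q_i)-\beta\in D_1$ for some $i$.
\label{lem:offsets}
\end{lemma}

\begin{proof}
A sum of at most three values of $\psi$ determines the multiset of cells involved: reduce it modulo $L$ and read its digits in base $4$. The first point follows.

For the second point, suppose that $u=\psi(x)-\psi(y)-\psi(y')\in U$. By parity, $u\ne1$. If $u$ comes from a rule $x_1\to(y_1,y_1')$, then $\{x,y_1,y_1'\}=\{x_1,y,y'\}$ as multisets. Since $x_1\notin\{y_1,y_1'\}$, we get $x=x_1$ and $\{y,y'\}=\{y_1,y_1'\}$, as required.

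Suppose now that $u=\beta-\psi(q_3)-\psi(o)$ with $W<\beta\le2\psi(p)$. Comparing the multiples of $L$ gives $g(y)+g(y')=g(x)-\Gamma+1$. Thus $g(x)>\Gamma$, and so $\Gamma/2<g(y)+g(y')\le\Gamma+1$. One of the two cells, say $y$, must then have weight $\Gamma$, and the other is $o$. This gives $\psi(x)=\beta+\psi(y)-\psi(q_3)>W$, which is impossible.

For the third point, suppose that $\psi(y)-\beta$ and $\psi(y')-\beta$ both lie in $F$, for two distinct cells $y,y'$. Write them as $\psi(x_1)-\psi(x_2)$ and $\psi(x_1')-\psi(x_2')$. Then $\{y,x_2,x_1'\}=\{y',x_1,x_2'\}$. We have $y\ne x_1$, since $\beta\neq\psi(x_2)$. Hence $y=x_2'$. For $y'=q_3$, this cannot hold for both $y=q_1$ and $y=q_2$. For $y'=s_2$, it cannot hold for $y=s_1$, because $x_1'$ is before $x_2'$. There remains the case $\psi(s_2)<\beta<W$, in which $\psi(s_1)-\beta<12$ is too small to lie in $F$.
\end{proof}

\begin{lemma}
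From a network with an admissible run, one can compute a finite breaking octal game and an integer $a_0>0$ with the following property. Let $a_{k+1}=J_ka_k$. Up to finitely many elements, $\LL$ consists of the numbers
$$ja_k-\psi(x)-2W\qquad(k\ge0,\ 2\le j\le J_k)$$
such that the cell $x$ is even in row $j$ of stage $k$. Here the parity of an auxiliary cell depends only on whether the row is the last of its stage, and $s_1$ is always even.
\label{lem:embedding}
\end{lemma}

\begin{proof}
We extend the run backwards by stages $k=-39,\dots,-1$, each with two rows in which all cells of the network have value $1$. Accordingly, we add the marks $(k,x)$ for all these cells and $-38\le k\le0$. We also add the marks $(k,t_0)$ for $-38\le k\le1$. Let $a_{-39}=10W$ and $a_{k+1}=J_ka_k$.

In this proof, the {\em position} of the heap of size $n$ is $m=n+2W$. A position $m$ can be split into positions $m_1,m_2>2W$ exactly when $m_1+m_2-m\in U$. In stage $k$, we write $a=a_k$ and place cell $x$ of row $j$ at position $ja-\psi(x)$. Positions that hold no cell are {\em blank}. The set $D_0$ consists of the sizes of the following heaps:
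\begin{itemize}
\item those at positions $m\le10W$, except the three positions $10W-\psi(q_i)$;
\item those at positions $a_k-\psi(x)$, for all marks $(k,x)$.
\end{itemize}

We prove by induction that the following statements hold before row $j\ge2$ of stage $k$ is treated.
\begin{itemize}
\item[(I1)] All positions less than $a-\psi(q_1)$ have value at most $K-1$.
\item[(I2)] Every blank position in $[a-W,(j-1)a]$ has value $K+1$, except that those less than $a-\psi(q_3)$ may have value $K-1$ instead.
\item[(I3)] In rows $1,\dots,j-1$, the cells of the network have the values given by the run, and all cells have value at most $K+1$. The cells $q_i$ have value $K$ in row $1$, and $s_1,s_2,p$ have value $K$ in rows $2,\dots,j-1$.
\end{itemize}

For $k=-39$ and $j=2$, we have $K=2$. Every position up to $10W$ has the option $0$, apart from the $q_i$. No $q_i$ is an option of a cell. Hence the $q_i$ have value $2$, the other cells have value $1$, and a blank position has value $3$ or $1$ according to whether some $q_i$ is one of its options. The three statements follow from Lemma~\ref{lem:offsets}.

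Assume now that they hold. We treat the positions $m\in((j-1)a,ja]$ in increasing order.

\vskip 3mm
\noindent{\em Positions $m<ja-W$.}
All earlier values are at most $K+1$. To show that $m$ has value $K+1$, it is thus enough to find an option of value $K$.
\begin{itemize}
\item If $m\le(j-1)a+2W$, the third point of Lemma~\ref{lem:offsets} gives a move to a cell of row $j-1$: some $q_i$ if $j=2$, and some $s_i$ otherwise.
\item If $(j-1)a+2W<m\le ja-2\psi(p)$, let $m_1$ be the position in row $j-1$ of $q_1$ if $j=2$, and of $p$ otherwise. Then $m_2=m-m_1+1$ lies in $(2W,a-\psi(q_1)]$, and the option $(m_1,m_2)$ has value $K$.
\item If $m=ja-\beta$ with $W<\beta\le2\psi(p)$, we split $m$ into $q_3$ in row $1$ and $o$ in row $j-1$. The latter has value at most $K-1$ by admissibility.
\end{itemize}

\noindent{\em Positions $m=ja-\beta$ with $0\le\beta\le W$.}
We first list the splittings of $m$. Let $m_1\ge m_2$ be the parts and $u=m_1+m_2-m$. Since $m_2>2W$ and $u<W$, we have $m_1<ja-W$. We also have $m_1>a-W/2>a-\psi(q_3)$. So if $m_1$ is blank, the option has value $K+1$.

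Otherwise, $m_1$ is a cell $y$ of a row $i$ with $1\le i<j$, and
$$m_2=(j-i)a-(\beta-\psi(y)-u)>a-W.$$
Thus $m_2$ is blank or is a cell of row $j-i$. If $m_2$ is blank of value $K+1$, the option has value $K+1$. If $m_2$ is blank of value $K-1$, then (I2) gives $\beta>\psi(q_3)+\psi(y)$. This forces $\beta>\psi(p)$ and $\psi(y)<\psi(q_3)$. So $y$ is a cell of the network, its value is $K+1$ or at most $K-1$, and the option has value $K-1$ or $K+1$. Finally, if $m$ and $m_2$ are both cells, the splitting comes from a rule, by Lemma~\ref{lem:offsets}. Conversely, each rule gives a splitting for every $i$.

Each cell $x$ among the $s_i$ and $t_i$ does have an option of value $K-1$. Indeed, it splits into $o$ in row $j-1$ and the position $a-\psi(x)+\psi(o)+1$. This position is blank by parity, and is less than $a-\psi(q_1)$.

A move that leaves one heap goes either to a cell of row $j$ or to a blank position greater than $(j-1)a$. We check, along with the values of the cells, that these blank positions have value $K+1$ or $K+3$. Consequently, the options of a cell are those given by its rules and marks, some odd numbers which are at least $K+1$, and, for the $s_i$ and $t_i$ only, the number $K-1$. The values are then as follows.

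\begin{enumerate}
\item The cells $s_1$ and $s_2$ have value $K$.
\item Suppose that row $j$ is not the last one. The rule of $t_0$ gives the option $\omega_j=h-1$ and otherwise only $K+1$, since $z$ is a control cell. Hence $t_i$ has value $h+i$, $p$ has value $K$, and the $q_i$ have value $K+1$.
\item Suppose that row $j$ is the last one. Then $t_0$ has value $1$ if $k\le0$, and $\omega_j+1$ otherwise. We need this odd value to be at least $h+1$. For $k\ge1$, we ensure it by one more convention: {\em admissibility includes the condition $\omega_{J_k}\ge h$}. For odd $i$, the cell $t_i$ then has value $\min(t_0(j)+i,K)$, and for even $i>0$ it has value $t_{i-1}(j)+1$. So $t_{79}$ has value $K$, $p$ has value $K+1$, and the $q_i$ have value $K+2$.
\item If the row is not the last one, a control cell has the option $p$, of value $K$, and so has value $K+1$. In all other cases, a cell of the network has its options from the run, which are at most $K+1$ by admissibility, and some odd options which are at least $K+1$. The latter do not affect $\nxt$. Each cell of the network thus has the value given by the run, which is at most $K+1$.
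\item A blank position has a move to $s_1$ or $s_2$, by Lemma~\ref{lem:offsets}. Its value is therefore $K+1$, unless the row is the last one and it has a move to some $q_i$, in which case its value is $K+3$. In the last row, this happens for all blank positions after $q_3$ and for none before $q_1$.
\end{enumerate}

This proves (I1)--(I3) for the next row, or for the next stage if $j=J_k$. The description of $\LL$ follows.
\end{proof}

For later use, we collect the conditions under which Lemma~\ref{lem:embedding} has been proved. A run is admissible when every stage is finite, the stated values are at most $K-1$, $\omega_j=h-1$ for $2\le j<J_k$, and $\omega_{J_k}\ge h$ for $k\ge1$.

\subsection{Clocks}
\label{ss:clocks}

In Node-Kayles, the value increases by $2$ when the size of the heap doubles. We need free cells whose values increase by only slightly more than $1$ when $j$ doubles. Let $b\ge2$ be an integer and $\sigma=1+1/b$. The {\em $b$-clock} consists of the free cells
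$$G_0,\dots,G_{13},\ X_b,\dots,X_0,\ Y_1,\dots,Y_9,\ B,\ H,\ Z_0,Z_1,\ M_0,M_1,\ C,\ C',$$
in this order. Its rules are the following, where $e\in\{0,1\}$:
$$\begin{array}{ll}
G_0\to(M_e,Z_e), & G_l\to G_{l-1}\quad(1\le l\le13),\\
X_l\to(X_{l-1},X_{l-1})\quad(1\le l\le b),\qquad & X_0\to X_b,\\
Y_1\to X_0, & Y_l\to Y_{l-1}\quad(2\le l\le9),\\
B\to X_0,\quad B\to Y_1, & H\to B,\\
Z_e\to Y_{8+e},\quad Z_e\to(M_e,C),\quad Z_e\to(C,C),\quad & M_e\to Y_{7+e},\\
C\to B,\quad C\to(C',C'), & C'\to C.
\end{array}$$
In addition, each of the cells $X_l$, $Y_l$, $B$ and $M_e$ has a rule $x\to G_{13}$. We call these cells {\em gated}.

The cells $X_l$ form a cycle that spends $b+1$ moves on $b$ doublings. The cells $M_e$, $Z_e$ and $G_l$ switch this cycle off when $j$ is not a power of two. The cells $C$ and $C'$ carry low values into all rows.

The {\em height} $\eta$ of a row is the mean of the values of $X_0,\dots,X_{b-1}$. Writing $\lambda$ for the value of $X_0$, we say that the row is {\em regular} if its values satisfy:
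\begin{itemize}
\item[(R1)] $X_0\ge X_1\ge\dots\ge X_{b-1}\ge\lambda-1$, so that $\lambda=\lceil\eta\rceil$;
\item[(R2)] $C$ is even and $C'=C+1\le\lambda+4$;
\item[(R3)] $\lambda\le M_e\le\lambda+8+e$, $Z_e$ is odd, $Z_e\le\lambda+9+e$, and $Z_e>M_e$ if $M_e$ is even;
\item[(R4)] $H$ is even, $H\ge\lambda$, and all values of the clock are at most $\lambda+22$.
\end{itemize}

\begin{lemma}
Consider a stage in which no mark applies to the $b$-clock, and whose row $1$ is regular of height $\eta$. Then all its rows are regular. Row $2^i$ has height $\eta+\sigma i$. For $2^i<j<2^{i+1}$, the height of row $j$ lies between $\eta+\sigma i$ and $\eta+\sigma i+25$.
\label{lem:clock}
\end{lemma}

\begin{proof}
Let $\lambda_i=\lceil\eta+\sigma i\rceil$. Since $1<\sigma\le3/2$, we have
$$1\le\lambda_{i+1}-\lambda_i\le2,\qquad\lambda_{i+2}-\lambda_i\le3,\qquad\lambda_{i+3}-\lambda_i\le5.$$
We prove the following statements by induction on $j$, where $2^i\le j<2^{i+1}$.
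\begin{itemize}
\item[(a)] If $j=2^i\ge2$, then (R1) holds with height $\eta+\sigma i$. Moreover $Y_l=\lambda_i+l$, $M_e=\lambda_i+8+e$, and $B$ is the odd element of $\{\lambda_i+1,\lambda_i+2\}$.
\item[(b)] If $j\ne2^i$, all gated cells have the same value, which is the odd element of $\{\lambda_i+23,\lambda_i+24\}$.
\item[(c)] $C(j)$ is even and $C'(j)=C(j)+1\le\lambda_i+8$. If $j=2^i$, then $C'(j)\le\lambda_i+4$.
\item[(d)] $Z_e(j)$ is odd, is at most $\lambda_i+9+e$, and exceeds every even value of $M_e$ in rows $1,\dots,j$.
\end{itemize}
For $j=1$, they follow from regularity. Let $j\ge2$.

An option $\max(M_e(j_1),Z_e(j_2))$ of $G_0$, with $j_1+j_2=j$, is even exactly when $M_e(j_1)$ is even and exceeds $Z_e(j_2)$. By (b) and (d), this requires that $j_1$ be a power of two and that $j_2<j_1$. It is therefore possible only if $j\neq2^i$ and $j_1=2^i$.

\vskip 2mm
{\em Proof of (b).} Choose $e$ such that $\lambda_i+8+e$ is even. By (d), we have $Z_e(j-2^i)\le\lambda_{i-1}+9+e\le M_e(2^i)$. So $G_0$ has exactly one even option, namely $\lambda_i+8+e$, and $G_{13}(j)=\lambda_i+22+e$ is even. All gated cells are then odd in row $j$. Their other even options are values of $X_0,\dots,X_{b-1}$ in rows that are powers of two, and these are at most $\lambda_i$. Every gated cell thus has value $G_{13}(j)+1$.

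\vskip 2mm
{\em Proof of (a).} All options of $G_0$ are odd. We claim that they are at least $\lambda_i-5$. If $i\le3$ or $j_1\ge2^{i-1}$, this follows from $M_e(j_1)\ge\lambda_{\lfloor\log j_1\rfloor}$. Otherwise $i\ge4$ and $j_2>2^{i-1}$. The numbers $\lambda_{i-3},\lambda_{i-2},\lambda_{i-1}$ do not all have the same parity, so $M_e$ is even in one of the rows $2^{i-3},2^{i-2},2^{i-1}$. By (d), $Z_e(j_2)>\lambda_{i-3}\ge\lambda_i-5$, which proves the claim.

The option with $e=0$ and $j_1=j_2$ is at most $\lambda_{i-1}+9$. Hence $G_{13}(j)$ is odd and
$$\lambda_i+9\le G_{13}(j)\le\lambda_i+22.$$
For $l\ge1$, the cell $X_l$ has the option $X_{l-1}(2^{i-1})\le\lambda_{i-1}$. Its other splitting options involve a row strictly between $2^{i-1}$ and $2^i$. By (b), they are odd and larger. Therefore
\begin{equation}
X_l(2^i)=X_{l-1}(2^{i-1})+1\quad(1\le l\le b),\qquad X_0(2^i)=X_{b-1}(2^{i-1})+2.
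\label{eq:cycle}
\end{equation}
This preserves (R1) and adds $\sigma$ to the height. The values of $Y_l$, $M_e$ and $B$ follow, since the odd option $G_{13}(j)$ is too large to affect them.

\vskip 2mm
{\em Proof of (c).} All options of $C$ are odd, so $C(j)$ is even and $C'(j)=C(j)+1$. Moreover, $C'(j)\le B(j)+2$, and $C'(j)\le2+\max(C'(j_1),C'(j_2))$ whenever $j_1+j_2=j$. The first bound settles the case $j=2^i$. The second gives $C'(2^i+2^{i-1})\le\lambda_i+6$. Any other $j$ is a sum $j_1+j_2$ with $j_1\in\{2^i,2^i+2^{i-1}\}$ and $1\le j_2<2^{i-1}$. Since $C'(j_2)\le\lambda_{i-2}+8\le\lambda_i+6$, we get $C'(j)\le\lambda_i+8$.

\vskip 2mm
{\em Proof of (d).} The rule $Z_e\to(C,C)$ gives an even option, so $Z_e(j)$ is odd. Every even option is an even value of $Y_{8+e}$, $M_e$ or $C$ in a row up to $j$, and so is at most $\lambda_i+8+e$. If $M_e(j_1)$ is even and $j_1<j$, then $\max(M_e(j_1),C(j-j_1))$ is an even option. If $M_e(j)$ is even, then so is the option $Y_{8+e}(j)=M_e(j)$. This proves (d).

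\vskip 2mm
Finally, $H(j)=B(j)+1$. Regularity and the bounds on the height now follow from (a)--(d) and the bounds obtained for $G_{13}$.
\end{proof}

A clock can be started in any main row $k\ge1$, provided that the earlier stages have two rows each. We mark all its cells in main rows $1,\dots,k-1$, which keeps their values equal to $1$. In main row $k$, we mark all its cells except $C$ and $H$. In that row $C=H=2$, $C'=3$, and the other values are $1$. It is therefore regular of height $1$.

\subsection{Counter machines}
\label{ss:machines}

In a stage with two rows, $K$ increases by $2$ and the height of a clock increases by only $\sigma$. After many such stages, the clock is far below $K$, and a very long stage becomes possible. We use a counter machine to decide when this happens.

A {\em counter machine} has finitely many states and finitely many counters, which are initially zero. An instruction depends on the state and on which counters are zero. It sets a new state, adds $-1$, $0$ or $1$ to each counter without making it negative, and may emit a {\em signal}. A machine that has halted repeats an instruction that does nothing.

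\begin{lemma}
Let $b\ge2$ and $m=200b$. Given a counter machine, say that stage $k$ is {\em open} if $k=(n+1)m+1$, where $n\ge1$ and the $n$-th instruction executed emits a signal. One can compute a network with an admissible run such that:\\
1. the distinguished cell $H$ is the cell $H$ of a $b$-clock started in main row $1$, whose height in main row $k\ge1$ is at most $2k+54$;\\
2. if stage $k$ is not open then $J_k=2$, and if it is open then $J_k-1$ is the least $j$ with $H(j)\ge2k$;\\
3. if the machine halts, the parities of the cells in main row $k$ are ultimately periodic in $k$.
\label{lem:machine}
\end{lemma}

\begin{proof}
We first slow the machine down. The new machine performs the $n$-th instruction at {\em step} $(n+1)m$. At all other steps it only updates its state to count time, and ignores the zero tests. We encode its states by bits, so that all bits of the initial state are true.

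Its transition function is computed by a circuit of {\sc nor} gates. The inputs are the negations of the state bits and, for each counter, the bit ``this counter is non-zero''. The outputs are the bits of the next state, the signal, and three {\em selectors} for each counter. The selectors correspond to the changes $+1$, $0$ and $-1$, and only that of the chosen change is false. By inserting double negations, we may assume that the outputs are gates that read no input directly.

\vskip 3mm
\noindent{\em The network.}
It consists of the control cells, then a $b$-clock started in main row $1$ (the {\em upper} clock), then a $2b$-clock started in main row $m$ (the {\em lower} clock). The distinguished cell $H$ is that of the upper clock, and $o$ is the cell $C'$ of the lower clock. We abbreviate the rule $x\to(y,o)$ as $x\Leftarrow y$. An even value stands for ``true''. The control cells are the following, in order.
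\begin{itemize}
\item The cell $z$, with the rule $z\Leftarrow S$, where $S$ is the signal output.
\item One cell $I$ for each input. For a state bit, its rule is $I\Leftarrow S$, where $S$ is the output for this bit. For a counter, its rules are $I\to(V,R)$ and $I\Leftarrow R$, where $V$ is the last cell of this counter.
\item Two cells $R$ and $R'$, with the rules $R\Leftarrow R'$ and $R'\to R$.
\item One cell $x$ for each gate, in topological order, with the rule $x\to R$ and a rule $x\to y$ for each argument $y$ of the gate.
\item For each counter, cells $E_+,A_2,A_1,A_3,E_-,E_0,V$, with the rules
$$A_1\Leftarrow V,\quad A_2\Leftarrow A_1,\quad E_+\Leftarrow A_2,\quad A_3\to A_1,\quad E_-\to A_3,\quad E_0\Leftarrow V.$$
For each $E\in\{E_+,E_0,E_-\}$, we add the rules $V\to E$ and $E\to S$, where $S$ is the corresponding selector.
\end{itemize}
In main row $1$, we mark every control cell that has a rule of type $\Leftarrow$, except $z$.

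\vskip 3mm
\noindent{\em The invariant.}
For a given counter, let $c_k$ be its content after step $k$, with $c_0=0$. We prove by induction that main row $k\ge1$ has the following properties.
\begin{itemize}
\item The upper clock has height at most $h+54$.
\item We have $R=h-1$ and $R'=h$. Each output has value $h$ or $h+1$, and the outputs describe step $k$.
\item We have $z=h-1$ if stage $k$ is open, and $z=h$ otherwise.
\item We have $V=h-2c_k$, $A_1=h-1-2c_{k-1}$ and, if $k\ge2$, $A_2=h-2-2c_{k-2}$.
\item All control cells have value at most $h+1$.
\end{itemize}
In main row $1$, we have $z=2$, while $R$ and all inputs have value $1$. This encodes the initial state and zero counters. The gates take values $2$ or $3$ and compute step $1$, which selects $E_0$. We get $A_1=A_2=E_0=1$, $A_3=2$, $E_+=E_-=3$ and $V=2$, as required. Assume now that the properties hold up to main row $k$.

\vskip 3mm
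\noindent{\em The length of stage $k$.}
By Lemma~\ref{lem:clock}, $H$ is even in every row and would tend to infinity in an infinite stage. If $z(1)=h$, then $\omega_2$ is even and $J_k=2$. If $z(1)=h-1$, then $\omega_j=h-1$ as long as $H(j-1)<h$, and the stage ends at the first $j$ with $H(j-1)\ge h$. In both cases $\omega_{J_k}\ge h$.

All rows of the stage, and main row $k+1$, satisfy the required bound on the upper height. If $J_k=2$, the height increases by $\sigma<2$. If $J_k\ge3$, rows $1,\dots,J_k-2$ have height less than $h$. By Lemma~\ref{lem:clock}, the height increases by at most $27$ from one row to the next, so the last two rows have height at most $h+54$. In both cases, rows $j<J_k$ have upper height at most $h+54$, and main row $k+1$ has upper height at most $h+56$. By (R4), the values of the upper clock in rows $j<J_k$ are at most $h+77\le K-1$.

\vskip 3mm
\noindent{\em The lower clock.}
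If $k<m$, then $J_k=2$ and the lower clock has value $1$ in all cells of row $1$. Suppose that $k\ge m$, and let $n$ be the number of instructions performed up to step $k$. Then $k-m\ge nm$, no counter has exceeded $n$, and at most $n$ of the stages up to $k$ are open.

In main row $m$, the upper height exceeds the lower height by at least $m-1$. By Lemma~\ref{lem:clock}, this difference gains at least $1/(2b)$ in each stage, apart from a loss of at most $25$ in each open stage. In every row of stage $k$, it is therefore at least
$$m-1+\frac{nm}{2b}-25n\ge399+75n.$$
By (R4), the values of the lower clock in rows $j<J_k$ are less than $h-2-2n$.

Stage $k$ thus satisfies all the conditions for admissibility. Moreover, for every rule $x\Leftarrow y$, we have $o(J_k-1)\le y(1)$. In the last row, this rule therefore gives the option $y(1)$ and otherwise only the option $K+1$, which does not affect $\nxt$.

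\vskip 3mm
\noindent{\em Main row $k+1$.}
Let $h'=h+2$. We get $R=h'-1$ and $R'=h'$. The cell $z$ and the state inputs have value $h'-1$ or $h'$, according to whether the corresponding output was true or false in main row $k$.

If $J_k=2$, the input of a counter has value $h'-1$ when $c_k=0$, and $h'-2$ otherwise. This is the correct bit. If $J_k>2$, its value is $h'-2$. But then $k\equiv1\pmod m$, so step $k+1$ ignores the zero tests.

A gate has the option $h'-1$, and its other options lie in $[h'-2,h'+1]$. Its value is $h'$ if none of its arguments is even, and $h'-1$ or $h'+1$ otherwise. So it computes {\sc nor}. The value $h'-1$ requires an argument of value $h'-2$, which must be an input. The outputs thus have value $h'$ or $h'+1$, and they describe step $k+1$.

For each counter, the new values of $A_1$, $A_2$ and $A_3$ are $h'-1-2c_k$, $h'-2-2c_{k-1}$ and $h'-2c_k$. The two cells $E$ that are not selected have $h'$ as their largest even option, and so have value $h'+1$. The selected one has value
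$$E_0=h'-1-2c_k,\qquad E_-=h'+1-2c_k\qquad\mbox{or}\qquad E_+=h'-3-2c_{k-2}.$$
When $E_+$ is selected, we have $c_{k-2}=c_k$ because of the slowdown. In all three cases the value is $h'-1-2c_{k+1}$, and so $V=h'-2c_{k+1}$. This completes the induction, and proves the first two points.

\vskip 3mm
\noindent{\em The halting case.}
If the machine halts, then eventually all stages have two rows, the counters are constant, and the state of the slowed machine is periodic. The parities of the control cells, computed above, are then periodic. In a $b$-clock, (\ref{eq:cycle}) shows that each $X_l$ increases by $b+1$ every $b$ stages. So do the $Y_l$ and the $M_e$. The other cells have constant parity, by the proof of Lemma~\ref{lem:clock}. The same argument applies to the $2b$-clock.
\end{proof}

\subsection{Games with many losing heaps}
\label{ss:lower}

We can now show that the exponent in Theorem~\ref{th:upper} is the right one.

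\begin{theorem}
For every $\varepsilon>0$, there is a finite breaking octal game with the following property under the continued conjunctive compound in normal play. For infinitely many $N$, the set $\LL\cap[1,N]$ contains an arithmetic progression with at least $N^{1/2-\varepsilon}$ terms.
\label{th:lower}
\end{theorem}

\begin{proof}
Choose $b\ge2$ with $1/(2b)<\varepsilon$, and let $\sigma=1+1/b$. Take any counter machine that emits signals at instructions $n_1<n_2<\cdots$ with $n_{i+1}/n_i\to\infty$. For instance, the machine may set a counter to $2$ and then work in rounds. In each round it replaces the content $c$ of this counter by $c^2$, using $\Theta(c^2)$ instructions, and emits a signal. We apply Lemmas~\ref{lem:machine} and~\ref{lem:embedding}.

Let $k'<k$ be consecutive open stages, so that $k'=o(k)$. The upper height in main row $k'+1$ is $O(k')$. By Lemma~\ref{lem:clock}, a stage with $J$ rows increases the height by at least $\lfloor\log J\rfloor\ge\frac12\log J$. Hence $\log a_{k'+1}=O(k')$.

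The stages strictly between $k'$ and $k$ have two rows. Therefore $\log a_k=k+o(k)$, and the upper height in main row $k$ is $\eta=\sigma k+o(k)$. In stage $k$, Lemma~\ref{lem:clock} and (R4) give $H(j)=\eta+\sigma\log j+O(1)$. Since $J_k-1$ is the least $j$ with $H(j)\ge2k$, we get
$$\log J_k=\frac{2-\sigma}{\sigma}\,k+o(k),\qquad
\log a_{k+1}=\log a_k+\log J_k=\frac2\sigma\,k+o(k).$$
With $N=a_{k+1}$, this reads
$$J_k=N^{1-\sigma/2+o(1)}=N^{1/2-1/(2b)+o(1)}.$$
For large $k$, the $J_k-1$ numbers $ja_k-\psi(s_1)-2W$, with $2\le j\le J_k$, all belong to $\LL\cap[1,N]$. They form the required progression.
\end{proof}

Together with Theorem~\ref{th:upper}, this gives:

\begin{corollary}
Under the continued conjunctive compound in normal play, the supremum of
$$\limsup_{N\to\infty}\frac{\log\pi(N)}{\log N}$$
over all finite breaking octal games is $1/2$, and no game attains it.
\end{corollary}

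The same construction shows that the behaviour of Node-Kayles cannot be recognized from the rules of a game.

\begin{theorem}
Under the continued conjunctive compound in normal play, it is undecidable whether a given finite breaking octal game has a geometric losing set. It is also undecidable whether it satisfies $\pi(N)=O(\log N)$.
\label{th:undecidable}
\end{theorem}

\begin{proof}
It is undecidable whether a counter machine $\cal M$, started with zero counters, halts~\cite{MINSKY}. We modify the squaring machine of the previous proof so that in each round it also performs one instruction of $\cal M$, on separate counters, and halts if $\cal M$ halts. From this machine and $b=2$, Lemmas~\ref{lem:machine} and~\ref{lem:embedding} compute an octal game.

If $\cal M$ does not halt, the previous proof gives $\pi(N)\ge N^{1/5}$ for infinitely many $N$. Then $\pi(N)$ is not $O(\log N)$, and $\LL$ is not geometric.

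If $\cal M$ halts, then $a_k=\alpha2^k$ for some constant $\alpha>0$ and all large $k$. The parities of the cells in main row $k$ are ultimately periodic, with some period $P$. By Lemma~\ref{lem:embedding}, $\LL$ is geometric with ratio $2^P$, and so $\pi(N)=O(\log N)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Table~\ref{table:summary} compares our results with the case of Node-Kayles. The continued conjunctive rule forces the losing heaps of every finite breaking octal game to be sparse. Under normal play, it forces neither a geometric period nor a logarithmic count.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
\bf Game & \bf Play & \bf Number $\pi(N)$ of losing heaps\\
\hline
Node-Kayles on paths~\cite{GS} & both & $\Theta(\log N)$\\
any finite breaking octal game & both & $O(N^{1/2-\delta})$ for some $\delta>0$\\
games of Theorem~\ref{th:lower} & normal & $\ge N^{1/2-\varepsilon}$ infinitely often\\
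\hline
\end{tabular}
\caption{\label{table:summary}Losing heaps under the continued conjunctive compound}
\end{table}

We have proved Theorems~\ref{th:lower} and~\ref{th:undecidable} only under normal play. The convention is used for the initial values and the marks, where removing a whole heap must give an even option. It would be interesting to find a replacement for this device under mis\`ere play.

The octal codes that we construct are very long. One may ask for the shortest code of a breaking game whose losing set is not geometric, and whether such a game exists with $|D_2|=1$. We also do not know how the best $\delta$ in Theorem~\ref{th:upper} depends on $T$.

Finally, we have shown that our games have many losing heaps only along a sparse sequence of values of $N$. How large can $\liminf\,(\log\pi(N)/\log N)$ be?

\end{document}
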